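# Strategy Evolution with Social Delays: A Characterization of Delay-Independent Convergence in Sponsored Service Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subscriber knows the present quality of her own service, but hears about competing services only after a delay. We determine when a single large population of such users, who share the same payoffs and switch by pairwise comparison, is guaranteed to settle down. If the payoff of each service is a Lipschitz function of its own market share, then every interior trajectory approaches the set of Nash equilibria, under all bounded time-varying delays. The payoffs need not be monotone, so network effects of any strength are allowed, and switching need not be slow. Among continuously differentiable population games this class is maximal. In any other game, suitable constant subsidies, constant delays and positive state-dependent imitation rates produce a periodic orbit through non-equilibrium states. Within the convergent class, we also identify the regular equilibria that are stable for all constant delays and all imitation rates. Evolutionary stability does not suffice for this.

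**Index Terms.** Sponsored service market, network effects, population game, delayed replicator dynamics, stale information.

## I. Introduction

In a sponsored service market, Content and Service Providers (CSPs) pay part of the access charge of their Mobile Users (MUs). A new subscriber makes a service more congested, but also more valuable through the network effect. Wang, Xiong, Niyato, Wang and Han [1] modeled this market as a hierarchical game in which the providers lead and the MUs follow by imitating one another. The providers evaluate their decisions at an equilibrium of the MUs. The hierarchy therefore depends on the MUs actually reaching one.

Wang et al. pointed out an obstacle, which they called *social delay*. An MU compares her current payoff with the reputations of the other services, and reputations take time to spread. They obtained local stability for small delays, together with sufficient conditions for larger ones. Their simulations converged for all the delays tried, but to limits that depended on the delay. This leaves open whether the market always settles down, and which feature of the market decides the matter.

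We answer both questions for dynamics that have this information structure and conserve the number of MUs. The deciding feature is *separability*, meaning that each payoff depends only on the share of the service concerned. For a single population with common payoffs, we prove the following.

1. With separable Lipschitz payoffs, pairwise comparison dynamics approach the set of Nash Equilibria (NE) from every interior start and under all bounded delays (Theorem 1). They converge to a single NE if at most one payoff function is constant on an interval.
2. Every non-separable $C^1$ game has a periodic orbit for some constant subsidies, constant delays and positive state-dependent imitation rates (Theorem 2). With time-varying delays, an arbitrarily weak shared bottleneck can prevent convergence even at unit rates (Proposition 1).
3. In a separable $C^1$ game, a regular NE is stable for all constant delays and all rates exactly when it is a monopoly, or when congestion outweighs the network effect at every active service (Theorem 3).

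Section II reviews earlier work, and Section III sets up the model. Section IV characterizes the games that always converge. Section V treats the stability of individual equilibria, and Section VI concludes. The two non-convergent constructions are in the Appendix.

## II. Related Work

When *all* payoffs are delayed, a large delay destabilizes a mixed Evolutionarily Stable State (ESS) even with two strategies [2], [3]. Load balancing with old information suffers from similar oscillations [4]. Convergence can be restored by adapting the algorithm. One can make rerouting slow relative to the delay [5], [6], tune step sizes for a convex potential [7], or add regularization in contractive games [8]. Here the speed of the users is given and is unrelated to the delay.

The closest results use current information about one's own state. Bertsekas and Tsitsiklis [9, Sec. 7.4] proved that asynchronous load balancing converges for every bounded delay. Finke and Passino [10] studied related models with payoffs that decrease in the load. Moreau [11] showed that consensus tolerates an arbitrary delay in the off-diagonal terms. Arguments of this kind rest on an extreme value over the delay window being monotone in time. Lemma 1 below descends from that idea. With network effects, however, the best service can improve by gaining users, so the monotonicity is lost. We do not treat the discrete time and transit delays allowed in [9].

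Without delay, non-monotone separable payoffs are handled by a potential function [12]. Pego [13] and Park and Pego [14] proved convergence to a single state for a related finite-dimensional, mass-conserving gradient system, and [14] also uses barriers at level sets of the nonlinearity. With delay, users may move to worse services, and the potential need not increase. To our knowledge, delay-independent global convergence for non-monotone payoffs is new, as is the converse.

## III. Network Model: a Population Game with Social Delays

### A. System Model

The MUs choose among $M\ge2$ strategies, one of which may be to subscribe to nothing. The vector of shares $\mathbf x$ lies in the simplex $\mathcal X$, whose vertices are $\mathbf e_1,\dots,\mathbf e_M$. A game is a Lipschitz map $F:\mathcal X\to\mathbb R^M$. A state is an NE if every strategy in use has maximal payoff. Constant subsidies $\boldsymbol\beta\in\mathbb R^M$ turn $F$ into $F+\boldsymbol\beta$. Only their differences matter, so they can be taken nonnegative.

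**Definition 1 (Separable game).** $F$ is *separable* if $F_j(\mathbf x)=\pi_j(x_j)$ for Lipschitz functions $\pi_j:[0,1]\to\mathbb R$.

The follower sub-game of [1] is separable. Not subscribing pays $0$, and in the logarithmic model CSP $j$ offers

$$\pi_j(x_j)=\gamma_{j,1}\log\frac{b_j}{o_j+Nx_j}+\gamma_{j,2}\log(1+Nx_j)-(1-\theta_j)p_u .\tag{1}$$

Here $N$ is the number of MUs, $b_j$ the bandwidth, $o_j\ge1$ an overhead, $\theta_j$ the sponsorship level and $p_u$ the access price. We use (1) at $x_j=0$ as well, so that $\pi_j$ is continuous. The parameters of the first simulation in [1] already make (1) non-monotone.

### B. Strategy Evolution

Write $a_j(t)=F_j(\mathbf x(t))$ and $[z]_+=\max(z,0)$. If $f_{ij}(t)$ is the flow of MUs from $i$ to $j$, then

$$\dot x_j=\sum_{i\ne j}(f_{ij}-f_{ji}).\tag{2}$$

Pairwise proportional imitation with social delays $\tau_j\ge0$ has the flows

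$$f_{ij}(t)=w_{ij}(\mathbf x(t))\,x_i(t)\,x_j(t-\tau_j)\,\big[a_j(t-\tau_j)-a_i(t)\big]_+ .\tag{3}$$

The *rates* $w_{ij}$ are positive Lipschitz functions on $\mathcal X$. Each continuous history in $\mathcal X$ determines a unique global solution in $\mathcal X$. Unit rates and zero delays give the replicator dynamics.

**Remark 1.** The delayed equation in [1] is

$$\dot x_j=x_j(t)\sum_{i\neq j}x_i(t-\tau_i)\big(a_j(t)-a_i(t-\tau_i)\big).$$

Its negative terms are exactly the departures in (3) at unit rates. Its positive terms are not the corresponding arrivals, so it does not conserve the population. For example, take $\pi_j=-x_j$, a common delay $\tau$, $\mathbf x(t)=(u,1-u)$ and $\mathbf x(t-\tau)=(v,1-v)$. Then $\dot x_1+\dot x_2=(1-u-v)(u-v)$. Moreover, every positive vector with equal payoffs is a rest point, whatever its total mass. This may account for the delay-dependent limits reported in [1]. System (2)–(3) keeps the same departures and lets every departing MU arrive.

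Our convergence theorem covers a much wider class than (3). Fix $\tau\ge0$, and let $a_j^-(t)$ and $a_j^+(t)$ be the minimum and maximum of $a_j$ on $[t-\tau,t]$.

**Definition 2 (Admissible trajectory).** Let $\mathbf x:[-\tau,\infty)\to\mathcal X$ be continuous, and locally absolutely continuous on $[0,\infty)$, with $\mathbf x(0)$ interior. It is *admissible* if, for almost every $t\ge0$, it satisfies (2) with

$$x_i\,x_j\,\varphi(a_j^--a_i)\ \le\ f_{ij}\ \le\ K\,x_i\,[a_j^+-a_i]_+\qquad(i\ne j).\tag{4}$$

Here $K$ is a constant, and $\varphi$ is nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$.

The upper bound says that an MU moves only to a service that recently paid more than she now receives. The lower bound says that some MUs do move to a service that paid more throughout the window. This allows time-varying, user-dependent and distributed delays, and providers that advertise their best recent performance. It also allows the non-imitative protocol of Smith [15].

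The upper bound gives a constant $C_0$ with

$$\dot x_j\ge-C_0x_j ,\tag{5}$$

so all shares stay positive. Solutions of (2)–(3) with interior $\mathbf x(0)$ are admissible from time $2\tau$ on, where $\tau=\max_j\tau_j$. Indeed, (5) gives $x_j(t-\tau_j)\le e^{C_0\tau}x_j(t)$ for $t\ge\tau$. Hence $\dot x_j\le C_1x_j$ for $t\ge\tau$, and $x_j(t-\tau_j)\ge e^{-C_1\tau}x_j(t)$ for $t\ge2\tau$.

## IV. Analysis of Convergence in the User-level Game

### A. Global Convergence for Separable Payoffs

Let $F$ be separable, let $L$ be a common Lipschitz constant of the $\pi_j$, and put $\Lambda=MKL$. The best payoff and the mean payoff are

$$A(t)=\max_ja_j(t),\qquad \bar a(t)=\sum_jx_j(t)a_j(t).$$

The first observation is that a share cannot move down through a point whose payoff has not recently been beaten.

**Lemma 1.** Let $\mathbf x$ satisfy (2) and the upper bound in (4). Suppose that $0\le s\le t$ and that $A\le\pi_j(u)$ on $[s-\tau,t]$. Then $x_j(s)\ge u$ implies $x_j(t)\ge u$, and $x_j(s)>u$ implies $x_j(t)>u$.

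*Proof.* On $[s,t]$ we have $\dot x_j\ge-MK(\pi_j(u)-\pi_j(x_j))\ge-\Lambda|x_j-u|$. If $x_j(s)\ge u$, scalar comparison gives $x_j(t)-u\ge e^{-\Lambda(t-s)}(x_j(s)-u)$. ∎

The best payoff may both rise and fall. By Lemma 1, however, a service that sets a record cannot retreat until the record is beaten. We show that this is incompatible with recurrent disequilibrium.

**Theorem 1.** In a separable game, along every admissible trajectory, $A(t)$ and $\bar a(t)$ converge to a common limit. In particular, every limit point of $\mathbf x(t)$ is an NE. If at most one $\pi_j$ is constant on a nondegenerate interval, then $\mathbf x(t)$ converges.

*Proof.* Put

$$\mu=\limsup_{t\to\infty}A(t),\qquad \ell_j=\liminf_{t\to\infty}x_j(t),\qquad h_j=\limsup_{t\to\infty}x_j(t).$$

Every point of $[\ell_j,h_j]$ is a limit point of $x_j$. Therefore

$$\pi_j\le\mu\quad\text{on }[\ell_j,h_j].\tag{6}$$

Since $\bar a\le A$, it suffices to prove that $\liminf\bar a\ge\mu$. Suppose instead that $\lim_n\bar a(s_n)<\mu$ for some $s_n\to\infty$.

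The trajectory is Lipschitz on $[0,\infty)$. By the Arzelà–Ascoli theorem, we may assume that $\mathbf x(s_n+\cdot)$ converges locally uniformly to a Lipschitz path $\mathbf y:\mathbb R\to\mathcal X$. Each $y_j$ takes values in $[\ell_j,h_j]$. Define

$$D(t)=\sum_jy_j(t)\big(\mu-\pi_j(y_j(t))\big).$$

Each term is nonnegative by (6), and $D(0)>0$. Integrating the upper bound in (4) and passing to the limit gives, almost everywhere,

$$|\dot y_j|\le MKD,\qquad \dot y_j\ge-MK\big(\mu-\pi_j(y_j)\big).\tag{7}$$

Since $D$ is a Lipschitz function of $\mathbf y$, we have $|\dot D|\le CD$ for a constant $C$. Hence $D>0$ on all of $\mathbb R$. Steps 1 and 2 below remain valid along any subsequence.

*Step 1: a service that stays at the top grows.* Let $I$ be a compact interval, and suppose that $a_j(s_n+\cdot)\to\mu$ uniformly on $I+[-\tau,0]$. We claim that, for some $c>0$ and all large $n$,

$$\dot x_j\ge c\,x_j\quad\text{a.e. on }s_n+I.\tag{8}$$

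Since $\min_ID>0$, there is $\delta>0$ with the following property. For large $n$ and each $t\in s_n+I$, some $i$ has $x_i(t)\ge\delta$ and $a_i(t)\le\mu-2\delta$. For large $n$ we then have $i\ne j$ and $f_{ij}(t)\ge\delta\varphi(\delta)x_j(t)$. The total outflow from $j$ is $o(1)x_j(t)$, uniformly on $s_n+I$. This proves (8).

*Step 2: the top level is not attained at a positive extreme share.* We claim that

$$y_j(t_0)=u>0\ \text{ and }\ \pi_j(u)=\mu\quad\Longrightarrow\quad\ell_j<u<h_j.\tag{9}$$

By (7), $\dot y_j\ge-\Lambda|y_j-u|$. As in Lemma 1, $y_j\le u$ before $t_0$ and $y_j\ge u$ after $t_0$. If $u=\ell_j$ or $u=h_j$, then $y_j\equiv u$ on a half-line. Apply Step 1 to a unit interval deep inside that half-line. In the limit it gives $u\ge e^cu$, which is impossible.

*Step 3: $A(t)\le\mu$ for all large $t$.* Otherwise $A$ attains a maximum greater than $\mu$ on $[s_n-\tau,\infty)$, at some time $t_n$. Pass to a subsequence along which one service $j$ attains it and $u_n=x_j(t_n)$ converges to some $u$. Then $u_n>0$, $\pi_j(u_n)>\mu$ and $\pi_j(u)=\mu$. We may assume that one of the following two cases holds for every $n$.

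Suppose that $t_n\ge s_n$. Lemma 1 gives $x_j(s_n)\le u_n$, and $x_j(t)\ge u_n$ for all $t\ge t_n$. Thus $0<u_n\le\ell_j$, and

$$y_j(0)\le u\le\ell_j\le y_j(0).$$

So $y_j(0)=u=\ell_j>0$, contrary to (9).

Suppose that $t_n\in[s_n-\tau,s_n)$. We may assume that $t_n-s_n\to t_0$, so that $u=y_j(t_0)$. By (6), $u_n\notin[\ell_j,h_j]$, so $u$ is an endpoint of this interval. By (9), $u=0$, and hence $\ell_j=0$.

In this case $x_j(s_n)\ge u_n$ for all large $n$. To see this, suppose that $x_j(s_n)<u_n$ along a subsequence. By (5), $x_j\to0$ uniformly on $[s_n-2\tau,s_n]$, so $a_j\to\pi_j(0)=\mu$ uniformly there. Step 1 then makes $x_j$ increasing on $[s_n-\tau,s_n]$, which contradicts $x_j(s_n)<x_j(t_n)$. Lemma 1, applied from time $s_n$, now gives $\ell_j\ge u_n>0$. This contradicts $\ell_j=0$ and completes Step 3.

*Step 4: the final contradiction.* Fix $T\ge0$ with $A\le\mu$ on $[T-\tau,\infty)$. After increasing $T$, we may assume that either $A<\mu$ on this half-line or $A=\mu$ at arbitrarily late times. Let $t_n$ now be the last maximizer of $A$ on $[T-\tau,s_n]$. In both cases $t_n\to\infty$ and $A(t_n)\to\mu$.

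Again assume that one service $j$ attains the maximum and that $u_n=x_j(t_n)\to u$. Then $\pi_j(u)=\mu$. Lemma 1 gives

$$x_j(t)\le u_n\le x_j(s_n)\qquad(T\le t\le t_n).$$

Letting $n\to\infty$, we obtain

$$h_j\le\sup_{t\ge T}x_j(t)\le u\le y_j(0)\le h_j .$$

Thus $y_j(0)=u=h_j\ge x_j(T)>0$, contrary to (9). Hence $\bar a\to\mu$ and $A\to\mu$.

At every limit point the mean payoff equals the best payoff, so the point is an NE with payoff $\mu$. If $\ell_j<h_j$, then every $u\in(\ell_j,h_j)$ is a positive coordinate of such a point, and so $\pi_j\equiv\mu$ on that interval. Under the last hypothesis of the theorem, at most one coordinate can therefore fail to converge. It converges too, since the shares sum to one. ∎

**Corollary 1.** Consider the market (1) with fixed provider actions, where no CSP has both $o_j=1$ and $\gamma_{j,1}=\gamma_{j,2}$. Every admissible trajectory converges to an NE of the follower sub-game. If every CSP's payoff is strictly decreasing, the limit is independent of the delays, the protocol and the history.

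*Proof.* Each CSP's payoff is analytic and nonconstant, so only the payoff of not subscribing is constant on an interval. Theorem 1 applies. If the CSPs' payoffs are strictly decreasing, the potential $\sum_j\int_0^{x_j}\pi_j$ is strictly concave on $\mathcal X$, and the NE is unique. ∎

Under the uniqueness condition of [1], social delays therefore leave the providers' Stackelberg problem unchanged. Theorem 1 also applies when each CSP sets its sponsorship as a Lipschitz function of its own share, since the game stays separable.

**Remark 2.** Suppose that the lower bound in (4) holds only across the edges of a connected undirected graph. Theorem 1 still holds if the shares stay bounded away from zero and no $\pi_j$ is constant on an interval. The case $u=0$ then disappears, and only Step 2 changes. If $y_j$ is constant with payoff $\mu$ on a half-line, then its neighbors have payoff $\mu$ on a smaller half-line, since otherwise $j$ would grow as in Step 1. Their shares are then constant as well. Connectivity forces $D=0$, a contradiction.

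### B. Separability Is Necessary

**Theorem 2.** For a $C^1$ game $F$, the following are equivalent.

(i) $F$ is separable.

(ii) For all subsidies $\boldsymbol\beta$, every admissible trajectory of $F+\boldsymbol\beta$ approaches its set of NE.

(iii) For all subsidies $\boldsymbol\beta$, constant delays $\tau_j$ and positive Lipschitz rates $w_{ij}$, the system (2)–(3) for $F+\boldsymbol\beta$ has no nonconstant interior periodic solution.

*Proof.* Assume (i). Then (ii) follows from Theorem 1. Along an interior periodic solution, Theorem 1 forces $A\equiv\bar a\equiv\mu$. All payoffs then equal $\mu$ at all times, so all flows vanish. This gives (iii).

If (i) fails, Appendix A constructs a nonconstant interior periodic solution of (2)–(3) that passes through non-equilibrium states. So (ii) and (iii) both fail. ∎

Adding the same state-dependent term to all payoffs can destroy separability. Such a term is irrelevant without delay, but it matters when users compare payoffs from different times.

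The rates in Appendix A are chosen to suit the game. With time-varying delays, unit rates already fail in a very simple market. Let CSPs 1 and 2 share a weak bottleneck:

$$F_j(\mathbf x)=-x_j-\varepsilon(x_1+x_2)\quad(j=1,2),\qquad F_3(\mathbf x)=-x_3-\tfrac23\varepsilon.\tag{10}$$

This game has a strictly concave potential and the unique NE $\mathbf x^*=(\frac13,\frac13,\frac13)$. For $\varepsilon=0$, every admissible trajectory converges to $\mathbf x^*$.

**Proposition 1.** For every sufficiently small $\varepsilon>0$, there are bounded time-varying delays $\tau_j(t)$ for which (2)–(3), with payoffs (10) and unit rates, has an interior solution that does not converge.

*Proof.* See Appendix B. ∎

## V. Stability of Individual Equilibria

We now ask which equilibria of a separable game can be disturbed by social delays. Let the $\pi_j$ be $C^1$. Let $\mathbf x^*$ be an NE with support $S$ and payoff $\mu$, and write $\pi_j'$ for $\pi_j'(x_j^*)$.

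**Definition 3.** The NE $\mathbf x^*$ is *regular* if $\pi_j'\ne0$ for $j\in S$ and $\pi_j(0)<\mu$ for $j\notin S$. It is *delay-proof* if it is Lyapunov stable for (2)–(3), with respect to interior histories, for all constant delays and all positive Lipschitz rates.

**Theorem 3.** Let $\mathbf x^*$ be a regular NE of a separable $C^1$ game.

(a) $\mathbf x^*$ is delay-proof if and only if $|S|=1$ or $\pi_j'<0$ for all $j\in S$. In that case it attracts all nearby interior histories.

(b) Suppose that $1\in S$, that $\pi_1'>0$, and that $\pi_k'<0$ for all $k$ in $\mathcal K=S\setminus\{1\}\neq\emptyset$. Put

$$\rho=\pi_1'\sum_{k\in\mathcal K}\frac1{|\pi_k'|}.$$

Let $w_{1k}=\lambda$ for all $k\neq1$, and let the other rates be $1$. Let $\tau_1=0$, and let the other delays be $\tau$. If $\rho>1/(1+\lambda)$, then $\mathbf x^*$ is unstable for all large $\tau$.

*Proof.* We begin with (b). It suffices to prove instability on the invariant face spanned by $S$. Continuous dependence then gives interior histories that also escape.

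Put $g_j=\mu-a_j$, $m=\min_{k\in\mathcal K}g_k$ and $G=\max_{k\in\mathcal K}g_k$. Suppose that, throughout $[t-\tau,t]$, we have $m>0$ and the state lies in a small neighborhood $U$ of $\mathbf x^*$. Below, $o(1)$ tends to zero as $U$ shrinks, uniformly in $\tau$.

Conservation of the population shows that $g_1$ is $\rho+o(1)$ times a weighted average of the $g_k$, $k\in\mathcal K$. For $k\in\mathcal K$ with $g_k=m$, equations (2)–(3) give

$$\dot x_k\ge x_k^*\Big(\sum_{l\in\mathcal K}x_l^*(g_l-m)+x_1^*\big(\lambda g_1-[m-g_1]_+\big)\Big)-o(1)G(t)-C'G(t-\tau).$$

The sum is at least a positive multiple of $G-m$. In addition,

$$\lambda g_1-[m-g_1]_+\ge\big(\lambda\rho-[1-\rho]_+\big)m-o(1)G ,$$

and the coefficient of $m$ is positive by hypothesis. The outflow from any $k\in\mathcal K$ is at most a constant times $g_k$. We can therefore fix $U$ and $c,C>0$, all independent of $\tau$, such that almost everywhere

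$$\dot m(t)\ge2c\,G(t)-C\,G(t-\tau),\qquad\dot G\ge-CG.\tag{11}$$

Choose the history $g_k(t)=\epsilon e^{ct}$ for $k\in\mathcal K$ and $t\in[-\tau,0]$, with $\epsilon>0$ arbitrarily small. It satisfies $\dot m\ge cG$ and $\dot G\ge-CG$. Suppose that the state has stayed in $U$ and that $\dot m\ge cG$ almost everywhere on $[-\tau,t]$, where $t\ge0$. For $\tau\ge1$,

$$G(t)\ge m(t)\ge e^{c(\tau-1)}m(t-\tau+1)\ge c\,e^{c(\tau-1)-C}\,G(t-\tau).$$

If $c^2e^{c(\tau-1)-C}>C$, it follows that $CG(t-\tau)<cG(t)$. By continuity and (11), the inequality $\dot m\ge cG$ persists beyond $t$. Hence $m(t)\ge\epsilon e^{ct}$ for as long as the state is in $U$, so the state leaves $U$. This proves (b).

For necessity in (a), suppose that $|S|\ge2$. If exactly one slope is positive, apply (b) with $\lambda$ large. If $\pi_i',\pi_j'>0$ for distinct $i,j\in S$, take unit rates and no delay. On the tangent space of the face, the linearized replicator dynamics is a positive definite operator composed with the Hessian of the potential. That Hessian is positive in the direction $\mathbf e_i-\mathbf e_j$, so the linearization has a positive eigenvalue.

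For sufficiency, suppose first that $S=\{j\}$. Near $\mathbf x^*$ no MU leaves $j$, so $x_j$ is nondecreasing and $\mathbf x^*$ is stable.

Suppose next that all slopes on $S$ are negative. For $r$ slightly above $\mu$, let $u_j<x_j^*$ be the nearby solution of $\pi_j(u_j)=r$. The neighborhoods

$$B_r=\{\mathbf x\in\mathcal X:\ x_j>u_j\text{ for all }j\in S\}$$

shrink to $\mathbf x^*$ as $r\downarrow\mu$. For $r$ close to $\mu$, all payoffs are at most $r$ on the closure of $B_r$. By the strict part of Lemma 1, a solution with history in $B_r$ stays in $B_r$.

In both cases $\mathbf x^*$ is an isolated NE, so attraction follows from Theorem 1. ∎

**Remark 3.** In the setting of (b), the Cauchy–Schwarz inequality shows that the Hessian is negative definite on the face when $\rho<1$. Then $\mathbf x^*$ is an ESS. So even at unit rates, social delays destabilize every such ESS with $\frac12<\rho<1$.

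For example, take $\pi_1=\frac34(x_1-\frac12)$ and $\pi_2=-(x_2-\frac12)$. The unique NE attracts every interior solution by Theorem 1, yet it is unstable for $\tau_1=0$ and large $\tau_2$. Theorem 1 therefore cannot be obtained from stability certificates such as the Lyapunov–Krasovskii functionals used in [1].

**Remark 4.** For $M=2$ and unit rates, the constant $\frac12$ is sharp. Suppose that $\rho<\frac12$, and choose $\eta>0$ with $2\rho+\eta<1$. For small $R$, a history with $-\eta R<g_2<R$ stays in this range under any constant delays. Lemma 1 excludes the lower end. On first reaching the upper end we would have

$$\dot x_2\le x_1^*x_2^*\big((\rho+\eta)-(1-\rho)+o(1)\big)R<0,$$

which is impossible.

## VI. Conclusion

In a separable market whose users know their own current payoff, bounded social delays cannot sustain disequilibrium, however strong the network effects. They can still dislodge an ESS at which the network effect outweighs congestion for one of several active services. Among $C^1$ games, only the separable ones converge for all subsidies, bounded delays and admissible protocols. Dedicated capacity and sponsorship based on a CSP's own share preserve this guarantee, whereas shared capacity can destroy it.

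Our results concern one population with common payoffs. They give no rate of convergence, and we do not claim that the periodic orbits of Theorem 2 are attracting.

## Appendix

### A. The Periodic Orbit in Theorem 2

We send a small mass of MUs around the cycle $1\to2\to\dots\to M\to1$. The delays are chosen so that each move sees the best reputation of its destination. Indices are taken modulo $M$, and $\mathbf d_l=\mathbf e_{l+1}-\mathbf e_l$.

*The polygon and the subsidies.* Since $F$ is not separable, $M\ge3$, and some payoff, say $F_1$, is not constant on some slice $\{x_1=\text{const}\}$. Thus there is an interior point $\mathbf p$ at which the numbers $g_l=DF_1(\mathbf p)(\mathbf e_l-\mathbf p)$ satisfy $g_j\ne g_k$ for some $j,k\ne1$. One of $g_j,g_k$ is the strict maximum or the strict minimum of $g_1,g_j,g_k$. Label its index $3$ and the other index $2$. For a suitable sign $\sigma=\pm1$,

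$$\kappa:=\frac{\sigma g_3-\max(\sigma g_1,\sigma g_2)}{M}>0 .$$

For small $\delta>0$, put $\mathbf v_l=\mathbf p+\sigma\delta(\mathbf e_l-\mathbf p)$ and $E_l=[\mathbf v_l,\mathbf v_{l+1}]$. The sides $E_l$, each traversed in the direction $\mathbf d_l$, form a closed polygon in the interior of $\mathcal X$.

Choose $\boldsymbol\beta$ so that the numbers $m_j=\max_lF_j(\mathbf v_l)+\beta_j$ satisfy

$$m_j=(j-1)\kappa\delta\quad(2\le j\le M),\qquad m_1=M\kappa\delta .$$

On the polygon, $F$ is affine up to an error $o(\delta)$. For $l\ge2$, this gives $F_l+\beta_l\le m_l+o(\delta)$ on $E_l$. On $E_1$ it gives

$$F_1+\beta_1\le F_1(\mathbf v_3)+\beta_1-M\kappa\delta+o(\delta)\le o(\delta).$$

This last estimate is where non-separability is used. Fix $\delta$ so small that

$$F_l+\beta_l\le m_{l+1}-\kappa\delta/2\quad\text{on }E_l,\text{ for every }l.\tag{12}$$

From now on the payoffs $a_j$ include the subsidies.

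*The delays.* Let $\Gamma$ go around the polygon with period $P=4M$. It crosses $E_l$ during a closed unit interval $J_l$, and it rests for three time units at each vertex. Write $\dot\Gamma=\delta\sum_l\chi_l\mathbf d_l$. Here $\chi_l\ge0$ is smooth and $P$-periodic, is supported in $J_l+P\mathbb Z$, and has integral one over a period.

Let $J_l^+=J_l+[-1,1]$, and note that $\Gamma\in E_l$ during $J_l^+$. Choose $\tau_{l+1}\in(0,P]$ so that, during $J_l^+-\tau_{l+1}$, the path rests at a vertex where $m_{l+1}$ is attained. By (12), every path uniformly close to $\Gamma$ satisfies

$$\Delta_l(t):=a_{l+1}(t-\tau_{l+1})-a_l(t)\ge\kappa\delta/4\qquad(t\in J_l^+).\tag{13}$$

*Background rates.* Map the affinely independent points $\mathbf v_l$, in order, to the vertices of a regular planar $M$-gon centered at the origin, and extend the map affinely. Let $\vartheta$ be the polar angle of the image. Orient it so that its derivative along $\mathbf d_l$ is positive on $E_l$ for every $l$. This derivative has a positive lower bound on some neighborhood $U_l$ of $E_l$.

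Take Lipschitz functions $\psi_l:\mathcal X\to[0,1]$ that vanish outside $U_l$ and equal $1$ near $E_l$. For small $\eta>0$, define

$$w^0_{ij}=\eta^2+\eta\,\psi_i\,\mathbf 1_{\{j=i+1\}} .$$

Let $V[\mathbf x]$ be the right side of (2)–(3) with these rates. In the supremum norm, $V$ has size $O(\eta)$ and Lipschitz constant $O(\eta)$.

*Closing the orbit.* Let $\xi$ be a small continuous $P$-periodic function whose coordinates sum to zero. Write

$$\int_0^PV[\Gamma+\xi]=\sum_lc_l(\xi)\mathbf d_l,\qquad c_M=0 .$$

This determines the $c_l$, because $\mathbf d_1,\dots,\mathbf d_{M-1}$ is a basis of the zero-sum vectors. The map

$$\xi\longmapsto\int_0^t\Big(V[\Gamma+\xi]-\sum_lc_l(\xi)\chi_l\mathbf d_l\Big)$$

preserves periodicity. For small $\eta$ it is a contraction of a fixed small closed ball. Its fixed point gives a $C^1$ periodic path $\mathbf x=\Gamma+O(\eta)$ with

$$\dot{\mathbf x}=V[\mathbf x]+\sum_l(\delta-c_l)\chi_l\mathbf d_l,\qquad\delta-c_l>0.\tag{14}$$

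Thus $\mathbf x$ solves (2)–(3) once the rate $w^0_{l,l+1}$ is increased by

$$\omega_l(t)=\frac{(\delta-c_l)\chi_l(t)}{x_l(t)\,x_{l+1}(t-\tau_{l+1})\,\Delta_l(t)}$$

on $J_l+P\mathbb Z$, and by $\omega_l(t)=0$ elsewhere. By (13), $\omega_l$ is nonnegative and Lipschitz.

*Removing the time dependence.* Consider $\vartheta$ along $\mathbf x$. In (14), the terms containing $\psi_l$ or $\chi_l$ contribute nonnegatively to $\dot\vartheta$. So $\dot\vartheta\ge-C\eta^2$ at all times. By (13), $\dot\vartheta\ge c\eta$ on each $J_l^+$ when $\eta$ is small. The constants $c,C>0$ do not depend on $\eta$. The angle increases by $2\pi$ per period.

For small $\eta$, $t\in J_l$ and $t<t'<t+P$, it follows that

$$\vartheta(t')-\vartheta(t)\ge\tfrac{c\eta}2\min(1,t'-t),\qquad \vartheta(t)+2\pi-\vartheta(t')\ge\tfrac{c\eta}2\min(1,t+P-t').$$

Near the polygon, $\vartheta$ is a Lipschitz map to the circle. Hence, for some $c'>0$,

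$$|\mathbf x(t)-\mathbf x(t')|\ge c'\operatorname{dist}(t-t',P\mathbb Z)\qquad(t\in J_l,\ t'\in\mathbb R).$$

Since $\omega_l$ vanishes outside $J_l+P\mathbb Z$, the rule $H_l(\mathbf x(t))=\omega_l(t)$ defines a Lipschitz function on the orbit. Extend it to a nonnegative Lipschitz function on $\mathcal X$, and add it to $w^0_{l,l+1}$. With these rates, $\mathbf x$ is a nonconstant interior periodic solution of the autonomous system (2)–(3).

Finally, when $\Gamma$ rests at a vertex attaining $m_1$, we have $a_1=M\kappa\delta+O(\eta)$ and $a_2\le\kappa\delta+O(\eta)$. Since $x_2>0$, the state is not an NE. ∎

### B. Proof of Proposition 1

Write $\mathbf x=\mathbf x^*+\delta\mathbf z$ and $F(\mathbf x)=F(\mathbf x^*)+\delta\boldsymbol\alpha$. Then

$$\boldsymbol\alpha=(-z_1+\varepsilon z_3,\ -z_2+\varepsilon z_3,\ -z_3),\qquad\alpha_1+\alpha_2+(1+2\varepsilon)\alpha_3=0.\tag{15}$$

For now we prescribe the delayed values $r_j$ of $\alpha_j$ freely. After rescaling time by $1/9$, the limit of (2)–(3) as $\delta\to0$ is

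$$\dot z_j=\sum_{i\ne j}\big([r_j-\alpha_i]_+-[r_i-\alpha_j]_+\big).\tag{16}$$

We use four kinds of input. The first three start at $\mathbf z=0$.

1. Take $\mathbf r=\mathbf e_j$. For $\varepsilon=0$ we get $\dot z_j=2-3z_j$, so $\alpha_j\to-\frac23$. For small $\varepsilon$, $\alpha_j$ therefore falls below $-\frac35$ in finite time.

2. Take $\mathbf r=(-\frac35,1,1)$, and put $g=1-\alpha_1$ and $q=\alpha_2-\alpha_3$. While all $\alpha_i\in[-\frac35,1]$, we have $\dot{\mathbf z}=(-2g,\,g+q,\,g-q)$. Hence
$$g+q=e^{-2t},\qquad g-q=e^{-(2+2\varepsilon)t},\qquad\alpha_3=-\frac{1-(g-q)}{2+2\varepsilon}.$$
These formulas keep all $\alpha_i$ in that range. In the limit, $\alpha_1=1$ and $\alpha_2=\alpha_3=-1/(2+2\varepsilon)$. At this limit point, the input $(-\frac35,0,1)$ gives $\dot z_1=0$ and $\dot z_3=1$, so $\dot\alpha_1=\varepsilon>0$. Switching to this input after a long finite time therefore raises $\alpha_1$ above some $B\in(1,1.1)$. By symmetry, the same can be done for $\alpha_2$.

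3. Take $\mathbf r=(B,B,-\frac35)$. For $\varepsilon<0.04$ and $0\le\alpha_3\le B$, we have $\alpha_1=\alpha_2=-(\frac12+\varepsilon)\alpha_3>-\frac35$. So $\dot\alpha_3=2(B-\alpha_3)$, and $\alpha_3$ exceeds $1$ in finite time.

4. Take $\mathbf r=(1,1,1)$, with any starting point. The function $Q=\frac12(|\mathbf z|^2+\varepsilon z_3^2)$ satisfies
$$\dot Q=-\sum_{i<j}\big([1-\alpha_i]_+-[1-\alpha_j]_+\big)(\alpha_j-\alpha_i).$$
Every summand is nonnegative. If $\mathbf z\ne0$, then $\boldsymbol\alpha$ has entries of both signs by (15), so $\dot Q<0$. Thus $\mathbf z\to0$, uniformly on bounded sets.

A *round* runs the six maneuvers in items 1–3, each followed by a long application of item 4. By continuous dependence, we can fix the durations so that the following hold for every start in a small closed ball about $0$:

- each $\alpha_j$ goes below $-\frac35$;
- $\alpha_1$ and $\alpha_2$ go above $B$, and $\alpha_3$ goes above $1$;
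- the round ends in the interior of the ball.

In the exact system, the coefficients $x_i(t)x_j(t-\tau_j(t))$ equal $\frac19+O(\delta)$ while the present and delayed values of $\mathbf z$ stay in a fixed bounded set. For small $\delta$, the three properties therefore hold for the exact system as well, round after round.

The prescribed values satisfy $r_1,r_2\in[-\frac35,B]$ and $r_3\in[-\frac35,1]$. By the intermediate value theorem, each value $r_j$ used in a round equals $\alpha_j$ at some time in the previous round. Let $t-\tau_j(t)$ be such a time. For the first round, take one round of (16) as the history. The delays are at most two round lengths, and the payoffs oscillate by a fixed amount in every round. ∎
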